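# Optimal rates for estimating seasonal long-memory parameters from finitely many quadratic statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alomari, Ayache, Fradon and Olenko estimate the pole $s_0$ and the memory parameter $\alpha$ of a Gaussian process with spectral density $h(\lambda)|\lambda^2-s_0^2|^{-2\alpha}$ from two averages of $m$ squared filter coefficients. We determine how much can be gained from any fixed number of quadratic statistics chosen in advance. We use a uniform version of their model, in which $\alpha\in[\alpha_-,\alpha_+]$ and $h$ is flat at the origin but only bounded above and below near the pole. If $\alpha_-<1/4$, nothing is gained: the minimax error of both parameters has order $m^{-1/4}$. If $\alpha_->1/4$, or if $h$ is Lipschitz near the pole, the best exponent for $s_0$ tends to $1/(2-4\alpha_-)$ as the number of statistics grows, and the best rate for $\alpha$ is $m^{-1/2}$. When $\alpha$ is known and $h$ is the indicator of a known interval, the exponent for $K$ statistics is $\min\{K/2,\,1/(2-4\alpha)\}$. The main tool is a dimension-free information inequality for Gaussian quadratic forms.

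**Keywords:** seasonal long memory, filter, method of moments, minimax lower bound, Gaussian quadratic form, space-filling curve.

## 1. Introduction

A stationary process has seasonal long memory when its covariance oscillates and decays too slowly to be integrable. The standard spectral description is a pole at a non-zero frequency:

$$f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},\qquad s_0>1,\quad 0<\alpha<\tfrac12. \tag{1.1}$$

Most estimators of an unknown pole search the whole periodogram. In parametric discrete-time models, Giraitis, Hidalgo and Robinson [6] obtained an error of order $1/m$ from $m$ observations. Semiparametric estimators were studied in [8] and [9]. Lower bounds for the memory parameter of a pole at the origin were proved in [7].

Alomari, Ayache, Fradon and Olenko [1] proposed a method of moments that keeps only two numbers. These are the empirical variances of $m$ filter coefficients at two large scales. When $h$ is flat at the origin, they estimate $s_0^{-4\alpha}$ and $\alpha s_0^{-4\alpha-2}$, and hence both parameters. The error bounds for the parameters in [1] are no better than $m^{-1/4}$. Asymptotic normality, for $h$ four times continuously differentiable, was proved in [2].

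It is natural to ask whether other filters, or a few more equations, would do better. The number of summary statistics needed to identify a model is discussed in [14], but identification does not determine a rate. We know of no earlier lower bound that covers all choices of finitely many filter variances.

This paper gives such bounds for $K$ arbitrary quadratic forms in $Km$ linear functionals of the process. Here $K$ is fixed, and the forms and functionals are chosen before the data are seen. Let $\alpha_-$ be the smallest admissible value of $\alpha$. The optimal errors are as follows.

| Model | Statistics | Error for $s_0$ | Error for $\alpha$ |
|---|---|---|---|
| $h$ bounded above and below near the pole, $\alpha_-<1/4$ | any $K\ge2$ | $m^{-1/4}$ | $m^{-1/4}$ |
| the same, $\alpha_->1/4$ | $K=K(\varepsilon)$ | $m^{-1/(2-4\alpha_-)}$, up to a factor $m^\varepsilon$ | $m^{-1/2}$ |
| $h$ also Lipschitz near the pole, any $\alpha_-$ | $K=K(\varepsilon)$ | $m^{-1/(2-4\alpha_-)}$, up to a factor $m^\varepsilon$ | $m^{-1/2}$ |
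| $h$ a known indicator, $\alpha$ known | any $K\ne1/(1-2\alpha)$ | $m^{-\min\{K/2,\,1/(2-4\alpha)\}}$ | known |

Thus the two statistics of [1] are rate optimal among all such procedures when $\alpha_-<1/4$, although they use no frequency near the pole. As $\alpha_-$ crosses $1/4$, the best exponent jumps from $1/4$ to more than $1$. This is Rosenblatt's threshold [13], above which the pole dominates the fluctuations of quadratic statistics. An irregular $h$ can hide the pole from the means of finitely many statistics, but above the threshold their fluctuations reveal it.

Several tools are borrowed. Bounding the information carried by measurements is standard for linear sketches, see [12]. The sphere argument in Section 3 adapts Kane [10, Lemma 7], who also uses exterior products to detect low-rank structure. Multiscale phase unwrapping is well known, see for example [5]. Encoding a real parameter by a long folded curve goes back to Shannon [15].

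Section 2 contains definitions and auxiliary facts. Section 3 proves the information inequality. Lower and upper bounds are derived in Sections 4 and 5, and are combined in Section 6.

## 2. Definitions and auxiliary results

Let $X(t)=\int e^{it\lambda}\sqrt{f(\lambda)}\,dW(\lambda)$, where $W$ is complex Gaussian white noise with $W(-B)=\overline{W(B)}$. Fix $1<s_-<s_+$, $0<\alpha_-<\alpha_+<1/2$ and $H\ge2$. Put

$$\bar s=s_++1,\qquad \mathcal D=[1,\bar s],\qquad h_0=\mathbf 1_{[-\bar s,\bar s]},\qquad \beta=1-2\alpha .$$

**Assumption 2.1.** The density $f$ has the form (1.1) with $s_0\in[s_-,s_+]$ and $\alpha\in[\alpha_-,\alpha_+]$. The function $h$ is even and measurable, and:

- $0\le h\le H$ on $\mathbb R$, and $h\ge1/H$ on $\mathcal D$;
- $h\in C^4[-\frac12,\frac12]$ with $|h^{(4)}|\le H$ there, $h(0)=1$, and $h^{(i)}(0)=0$ for $i=1,\dots,4$;
- $\int h(\lambda)(1+|\lambda|)^{-\varepsilon}d\lambda<\infty$ for all $\varepsilon>0$.

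This is a uniform version of Assumption 2.1 in [1]. Denote the class by $\mathcal F$. Let $\mathcal F_{\rm Lip}$ be the subclass in which $h$ is $H$-Lipschitz on $\mathcal D$. Let $\mathcal F_\alpha\subset\mathcal F_{\rm Lip}$ be the subclass with a given $\alpha$ and $h=h_0$, as in Example 2.1 of [1].

**Definition 2.1.** A *filter variance* is a statistic

$$\frac1m\sum_{k=1}^m d(b_k)^2,\qquad d(b)=\int e^{ib\lambda}\,\overline{\widehat\psi(\lambda)}\sqrt{f(\lambda)}\,dW(\lambda).$$

Here $\psi$ is real, and $\widehat\psi$ has compact support, bounded variation and finitely many discontinuities. The scale is absorbed into $\psi$.

**Definition 2.2.** A *$(K,m)$-scheme* consists of $n\le Km$ bounded measurable functions $\varphi_j$ with $\varphi_j(-\lambda)=\overline{\varphi_j(\lambda)}$, and real symmetric $n\times n$ matrices $A_1,\dots,A_K$. All of them are non-random. The statistician observes only

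$$Q=(Y^{\mathsf T}A_iY)_{i\le K},\qquad\text{where } Y_j=\int\varphi_j\sqrt f\,dW .$$

For $\mathcal G\subset\mathcal F$, let $e_s(K,m,\mathcal G)$ be the infimum of those $\varepsilon>0$ for which some scheme and estimator satisfy $P_f(|\hat s(Q)-s_0|\le\varepsilon)\ge3/4$ for all $f\in\mathcal G$. Define $e_\alpha(K,m,\mathcal G)$ in the same way.

**Remark 2.1.** Any $K$ filter variances form a scheme. So do any $K$ sample autocovariances or weighted periodogram sums computed from $m$ values of $X$. As in [1], $m$ counts coefficients and does not restrict the length of the record.

We write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms, $\operatorname{Ent}$ for entropy, and $I(\cdot\,;\cdot)$ for mutual information. Unless stated otherwise, positive constants $c,C$ depend only on $K,s_\pm,\alpha_\pm,H$. The number $m$ is sufficiently large, and $O_P$ bounds are uniform over the class considered.

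Let $R$ be symmetric, $F$ any matrix, and $U$ a random vector with $EUU^{\mathsf T}=B$. Splitting symmetric matrices into positive and negative parts gives

$$E|U^{\mathsf T}RU|\le\|B^{1/2}RB^{1/2}\|_1,\qquad \|FRF^{\mathsf T}\|_1\le\operatorname{tr}(|R|F^{\mathsf T}F). \tag{2.1}$$

**Lemma 2.1.** *Let $p\not\equiv0$ be a real polynomial of degree at most $d$ in a standard Gaussian vector of any dimension. Then*

$$P\big(|p|\le\varepsilon (Ep^2)^{1/2}\big)\le C(d)\,\varepsilon^{1/d},\qquad E\log|p|\ge\log E|p|-C(d),\qquad E|\nabla p|^2\le d\,Ep^2 .$$

*Proof.* The first bound is the Carbery–Wright inequality [4]. Integrating it gives the second. The third follows from the Hermite expansion. $\square$

**Lemma 2.2.** *Let $\Phi:\mathbb R^d\to\mathbb R^K$ be polynomial of degree at most two, and let $\mathbb B_\rho$ be a closed ball of radius $\rho$. Then*

$$\operatorname{vol}\Phi(\mathbb B_\rho)\le C(d,K)\,\rho^K\max_{\mathbb B_\rho}\det(D\Phi\,D\Phi^{\mathsf T})^{1/2}.$$

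*Proof.* By scaling, take $\rho=1$. Let $S$ consist of the lexicographically least point of each non-empty fibre of $\Phi$ in the ball. By the Tarski–Seidenberg theorem, $S$ is semialgebraic with complexity bounded in terms of $d$ and $K$. Since $\Phi$ is injective on $S$, we have $\dim S\le K$.

A semialgebraic subset of the unit ball of dimension at most $K$ has $K$-dimensional measure bounded in terms of its complexity and $d$, see [16, Chapter 5]. Apply the area formula to $\Phi$ on $S$. $\square$

We also need a version of Fano's inequality.

**Lemma 2.3.** *Let $\theta$ be uniform on an interval of length $\ell$. Let $Z$ be discrete, and let $\mathcal Z$ be a set of $N$ values. If $2N\varepsilon<\ell$, then every estimator satisfies*

$$P\big(|\hat\theta(Q,Z)-\theta|\le\varepsilon\big)\le P(Z\notin\mathcal Z)+\frac{I(\theta;Q\mid Z)+\log2}{\log(\ell/(2N\varepsilon))}.$$

*Proof.* Let $P'$ keep the laws of $(\theta,Z)$ and $(Q,Z)$, but make $\theta$ and $Q$ independent given $Z$. The Kullback–Leibler divergence of $P$ from $P'$ is $I(\theta;Q\mid Z)$.

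For fixed $q$ and $z$ we have $P(Z=z,\,|\hat\theta(q,z)-\theta|\le\varepsilon)\le2\varepsilon/\ell$. Hence the event $\mathcal S=\{Z\in\mathcal Z,\ |\hat\theta-\theta|\le\varepsilon\}$ has $P'(\mathcal S)\le2N\varepsilon/\ell$. By data processing, the divergence is at least $P(\mathcal S)\log(1/P'(\mathcal S))-\log2$. $\square$

## 3. Information in quadratic statistics

Quadratic forms can be almost algebraically dependent, as are small perturbations of $x_1^2$, $x_2^2$ and $x_1x_2$. Their joint law may then be far from normal, and comparing means with variances gives no lower bound. This section treats all such cases together.

Call symmetric matrices $A_1,\dots,A_K$ *regular* if every non-trivial linear combination has rank greater than $K$, and $A_1x,\dots,A_Kx$ are linearly independent for some $x$. No constant below depends on how close these conditions are to failing. Put

$$\tau(A)=\min\{\|A-L\|_2:\operatorname{rank}L\le K\}.$$

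**Lemma 3.1.** *The span of a regular family has a basis $A_i=L_i+R_i$, with $L_i$ and $R_i$ symmetric, such that for all $c\in\mathbb R^K$*

$$\operatorname{rank}L_i\le K,\qquad\|R_i\|_2\le1,\qquad\max_i|c_i|\le\tau\Big(\sum_ic_iA_i\Big). \tag{3.1}$$

*Proof.* We use Auerbach's argument. On the span, $\tau$ is continuous, absolutely homogeneous, and positive away from zero. So $\{\tau\le1\}$ is compact. Choose a basis in this set with maximal absolute determinant. Cramer's rule gives the last inequality. Let $L_i$ retain the $K$ eigenvalues of $A_i$ of largest modulus. $\square$

A change of basis transforms the observations invertibly, so we work in this basis. Write $Q(x)=(x^{\mathsf T}A_ix)_i$ and $R(x)=(x^{\mathsf T}R_ix)_i$.

**Proposition 3.1.** *Let $G$ be standard Gaussian and independent of a pair of random vectors $(U,Z)$. Suppose that $EUU^{\mathsf T}\le b\,\mathrm{Id}$. Then, for a regular family and any measurable $\mathbb R^K$-valued function $a$,*

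$$I\big(U;Q(G+U)\mid Z\big)\le C(K,b)\Big(1+E\log\big(1+|R(U)-a(Z)|\big)\Big).$$

In other words, once the $K$ numbers $R(U)$ are known to unit precision, the statistics carry only a bounded amount of further information.

*Proof.* Constants in this proof depend only on $K$ and $b$. We may assume that the right-hand side is finite.

Let $\Gamma(x)$ and $\Gamma_L(x)$ be the Gram matrices of $(A_ix)_i$ and $(L_ix)_i$. Let $v$ be the orthogonal projection of $x$ onto the sum of the ranges of the $L_i$. This space has dimension at most $K^2$, and $\Gamma_L$ depends only on $v$. Put

$$p(v)=\det(\mathrm{Id}+\Gamma_L(v)),\qquad p_*=\max_{|v|\le1}p(v).$$

We compare both entropies in the mutual information with $\frac12\log p_*$.

*Step 1: a lower bound for $\Gamma$.* Let $\omega(x)=A_1x\wedge\dots\wedge A_Kx$, so that $|\omega|^2=\det\Gamma$. By regularity, $\omega\ne0$ almost everywhere. The ratio $\kappa=\|D\omega\|_2/|\omega|$ does not depend on the basis of the span.

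Fix $x$ with $\omega(x)\neq0$, and fix $A\ne0$ in the span. Choose a basis $\tilde A_1=A/|Ax|,\tilde A_2,\dots,\tilde A_K$ for which the vectors $e_i=\tilde A_ix$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span. In this basis $|\omega(x)|=1$ and

$$D\omega(x)y=\sum_i e_1\wedge\dots\wedge\tilde A_iy\wedge\dots\wedge e_K .$$

The component $(\mathrm{Id}-\Pi)\tilde A_1y\wedge e_2\wedge\dots\wedge e_K$ is orthogonal to the rest of this sum. Hence $\|(\mathrm{Id}-\Pi)\tilde A_1\|_2\le\kappa(x)$. Since $\Pi A$ has rank at most $K$, we get $\tau(A)\le\kappa(x)|Ax|$. By (3.1),

$$\mathrm{Id}\le K\kappa(x)^2\,\Gamma(x). \tag{3.2}$$

For each $u$, Jensen's inequality and Lemma 2.1 give, at $x=G+u$,

$$E\log(1+\kappa^2)\le\log E\big(|\omega|^2+\|D\omega\|_2^2\big)-E\log|\omega|^2\le C. \tag{3.3}$$

*Step 2: comparison with $p_*$.* From now on $x=G+U$. Put $r^2=\sum_i|R_ix|^2$. Then $Er^2\le C$ and $\Gamma_L\le2\Gamma+2r^2\mathrm{Id}$. By (3.2),

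$$\mathrm{Id}+\Gamma_L\le2K(1+\kappa^2)(1+r^2)\,\Gamma .$$

Together with (3.3), this gives $E\log\det\Gamma(x)\ge E\log p(v)-C$.

Let $v_0$ be the projection of $U$. All norms on polynomials of degree at most $2K$ in at most $K^2$ variables are equivalent, so $E[p(v)\mid U]\ge c(1+|v_0|)^{-2K}p_*$. Since $E|v_0|^2\le bK^2$, Lemma 2.1 yields

$$E\log\det\Gamma(x)\ge\log p_*-C. \tag{3.4}$$

*Step 3: the entropy given $U$.* Let $\mathbf G$ have $K+1$ independent standard Gaussian columns. Let $\vartheta$ be independent of $\mathbf G$ and uniform on the sphere $\mathbb S^K$. Then $\mathbf G\vartheta$ has the law of $G$.

Given $\mathbf G$, consider the map $\vartheta\mapsto Q(u+\mathbf G\vartheta)$ from $\mathbb S^K$ to $\mathbb R^K$, with absolute Jacobian $\mathcal J$. By Bézout's theorem, each value has at most $2^{K+1}$ preimages with $\mathcal J\ne0$.

Given $\vartheta$, the images under $\mathbf G$ of an orthonormal basis of $\vartheta^\perp$ are independent standard Gaussian vectors, and they are independent of $\mathbf G\vartheta$. So $\mathcal J$ has the law of $2^K|\omega(G+u)|\,|\det\Xi|$, where $\Xi$ is an independent standard Gaussian $K\times K$ matrix. In particular, $\mathcal J>0$ almost surely. Conditioning on $\mathbf G$ and changing variables gives

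$$\operatorname{Ent}Q(G+u)\ge\log|\mathbb S^K|+E\log\mathcal J-(K+1)\log2 .$$

Averaging over $u=U$ and using (3.4), we obtain

$$\operatorname{Ent}(Q\mid U,Z)\ge\tfrac12\log p_*-C. \tag{3.5}$$

*Step 4: the entropy given $Z$.* Put $w=R(x)-a(Z)-(\operatorname{tr}R_i)_i$. Up to a translation determined by $Z$,

$$Q(x)=\Phi(v,w):=(v^{\mathsf T}L_iv)_i+w,\qquad D\Phi\,D\Phi^{\mathsf T}=4\Gamma_L+\mathrm{Id}.$$

Let $N\ge0$ be the least integer with $|v|+|w|\le2^N$. On the ball of radius $2^N$ we have $p\le C4^{KN}p_*$. By Lemma 2.2, given $N$ and $Z$, the vector $Q$ lies in a set of volume at most $C4^{KN}p_*^{1/2}$. Comparison with a geometric law gives $\operatorname{Ent}N\le(1+EN)\log2$. Therefore

$$\operatorname{Ent}(Q\mid Z)\le\tfrac12\log p_*+C(1+EN). \tag{3.6}$$

The variables $|v|$, $G^{\mathsf T}R_iU$ and $G^{\mathsf T}R_iG-\operatorname{tr}R_i$ have second moments at most $C$. Hence $EN\le C\big(1+E\log(1+|R(U)-a(Z)|)\big)$. Subtracting (3.5) from (3.6) completes the proof. $\square$

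## 4. Lower bounds

Put $\theta=s_0^2$ and $\Theta=[s_-^2,s_+^2]$. Errors for $s_0$ and $\theta$ are comparable. Let

$$k_\theta(x)=|x-\theta|^{-2\alpha},\qquad c_0=1/(2\bar s^2).$$

Then $k_\theta\ge2c_0$ on $[0,\bar s^2]$, and $\sup_x\int_\Theta k_\theta(x)\,d\theta\le C$. Every density used in this section has the form

$$f(\lambda)=g(\lambda^2)h_0(\lambda),\qquad g\ge c_0,\qquad\textstyle\int f\le C. \tag{4.1}$$

**Lemma 4.1.** *Suppose that a $(K,m)$-scheme has error at most $\varepsilon$ with probability at least $3/4$ on a family of the form (4.1). Then error at most $2\varepsilon$ with probability at least $2/3$ is attained by $K$ regular matrices and $n\le K(m+K+1)$ functions $\varphi_j$ that are orthonormal on $[-\bar s,\bar s]$.*

*Proof.* Replace the $\varphi_j$ by an orthonormal basis of their real span. Append $K$ blocks of $K+1$ further bounded orthonormal functions with the same symmetry. Add to $A_i$ the projection onto the $i$th block, multiplied by $\eta>0$. The new family is regular, and its statistics $Q^\eta$ converge pointwise to $Q$ as $\eta\to0$.

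The covariance matrices of $Y$ lie between two positive multiples of the identity. So all laws of $Y$ are dominated by a multiple of one Gaussian law, and the multiple does not depend on $\eta$. By Lusin's theorem, the estimator coincides with a continuous function of $Q$ outside an event of uniformly small probability. Apply this function to $Q^\eta$ with $\eta$ small. $\square$

We work with such a scheme and use the basis of Lemma 3.1. The covariance matrix of $Y$ is

$$\Sigma[g]=\int_{-\bar s}^{\bar s}g(\lambda^2)\varphi(\lambda)\varphi(\lambda)^*d\lambda=\int_0^{\bar s^2}g(x)M(x)\,dx,$$

where $M(x)$ is real and non-negative definite. Orthonormality and Bessel's inequality give

$$\Sigma[1]=\mathrm{Id},\qquad\Sigma[g]^2\le\Sigma[g^2]. \tag{4.2}$$

For any prior on $g$, we can write

$$Y=\sqrt{c_0}\,(G+U),\qquad U\mid g\sim N\big(0,\Sigma[g/c_0-1]\big), \tag{4.3}$$

with $G$ standard Gaussian and independent of everything else. If $Z$ is a function of the prior variables and $U$, data processing gives $I(\theta;Q\mid Z)\le I(U;Q\mid Z)$. Note also that $\|R_i\|_1\le\sqrt n\le C\sqrt m$.

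**Proposition 4.1.** *For every $K$ and every $\alpha\in[\alpha_-,\alpha_+]$,*

$$e_s(K,m,\mathcal F_\alpha)\ge c\max\{m^{-K/2},\,m^{-1/(2\beta)}\}.$$

*Proof. First bound.* Let $\theta$ be uniform on $\Theta$, and use (4.3) with $g=k_\theta$. Then $EUU^{\mathsf T}\le C\,\mathrm{Id}$, so $E|R(U)|\le C\sqrt m$ by (2.1).

Let $Z$ be the coordinatewise integer part of $R(U)$. With probability at least $2/3$, it belongs to a fixed set of at most $Cm^{K/2}$ points. Proposition 3.1 with $a(Z)=Z$ gives $I(\theta;Q\mid Z)\le C$. By Lemma 2.3, for small $c$ the probability of an error at most $cm^{-K/2}$ is less than $2/3$.

*Second bound.* Divide $\Theta$ into $N=\lceil m^{1/(2\beta)}\rceil$ equal cells $J$, with length $\ell$ and centres $x_J$. Put

$$k_J=\min_{\theta\in J}k_\theta=(|x-x_J|+\ell/2)^{-2\alpha},\qquad q_J=\frac1\ell\int_Jk_\theta\,d\theta-k_J .$$

Direct integration for $|x-x_J|\le\ell$, and the mean value theorem elsewhere, give $0\le q_J\le C\ell(\ell+|x-x_J|)^{-1-2\alpha}$. Consequently,

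$$q_J\le Ck_J,\qquad\frac1N\sum_Jq_J\le C\ell^\beta\le Cm^{-1/2}.$$

Since $\|R_j\|_1\le C\sqrt m$, some cell $J$ satisfies

$$\sum_j\operatorname{tr}\big(|R_j|\,\Sigma[q_J]\big)\le C. \tag{4.4}$$

Let $\theta$ be uniform on this cell, and put $S=\Sigma[k_J]\ge c_0\mathrm{Id}$. In place of (4.3), write $Y=S^{1/2}(G+U)$, where $S^{1/2}U$ has law $N(0,\Sigma[k_\theta-k_J])$ given $\theta$. Then

$$B:=EUU^{\mathsf T}=S^{-1/2}\Sigma[q_J]S^{-1/2}\le C\,\mathrm{Id}.$$

Apply Lemma 3.1 to the regular family $S^{1/2}A_jS^{1/2}$. It gives a basis

$$L_i'+R_i'=\sum_jc_{ij}S^{1/2}A_jS^{1/2}.$$

By (3.1) for the original basis, $|c_{ij}|\le\|S^{-1/2}R_i'S^{-1/2}\|_2\le1/c_0$. Moreover, $R_i'$ differs from $\sum_jc_{ij}S^{1/2}R_jS^{1/2}$ by a matrix of rank at most $K^2+K$.

Bound the first $K^2+K$ singular values of $B^{1/2}R_i'B^{1/2}$ by $C$, and the others by Weyl's inequality. With (2.1) and (4.4), this gives

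$$E|U^{\mathsf T}R_i'U|\le\|B^{1/2}R_i'B^{1/2}\|_1\le C+\frac1{c_0}\sum_j\operatorname{tr}\big(|R_j|\,\Sigma[q_J]\big)\le C .$$

Proposition 3.1 with constant $Z$ gives $I(\theta;Q)\le C$. Lemma 2.3 then gives the lower bound $c\ell$. $\square$

The next bound uses the freedom of $h$ both at the origin and around the pole.

**Proposition 4.2.** *Let $\alpha_-\le1/4$. Put $\Lambda=1$ if $\alpha_-<1/4$, and $\Lambda=\log m$ if $\alpha_-=1/4$. For every $K$,*

$$\min\{e_s(K,m,\mathcal F),\,e_\alpha(K,m,\mathcal F)\}\ge c\,m^{-1/4}\Lambda^{-C}.$$

*Proof.* Divide $\Theta$ into $N=\lceil m^{1/4}\rceil$ cells $J=(\theta_J-\ell,\theta_J]$. Let $\theta$ be uniform on $\Theta$, let $J$ be its cell, and take

$$\alpha=\alpha(\theta)=\alpha_-\frac{\log\theta_J}{\log\theta}\in[\alpha_-,\alpha_-+C\ell].$$

In this proof $k_\theta$ has exponent $\alpha(\theta)$. Thus $k_\theta(0)=k_{\theta_J}(0)$. On each cell $|\alpha'(\theta)|\ge c$, so an estimator of $\alpha$ and the value of $J$ give an equally accurate estimator of $\theta$, up to a constant. By Lemma 2.3 with $Z=J$, it suffices to choose a prior on $h$ for which

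$$I(\theta;Q\mid J)\le C(1+\log\Lambda). \tag{4.5}$$

*Step 1: low frequencies.* On $[-\frac12,\frac12]$, put $u(\lambda)=k_{\theta_J}(\lambda^2)/k_\theta(\lambda^2)-1$. This function is even and vanishes at zero. Its first four derivatives are $O(\ell)$. Hence $|u|\le C\ell\lambda^2$ and $|u'|\le C\ell|\lambda|$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ near zero and to $1$ outside $[-1,1]$. Define

$$h(\lambda)=1+\chi(\lambda/r)\,u(\lambda),\qquad|\lambda|\le\tfrac12,\qquad r=C_1\sqrt\ell .$$

Leibniz's formula gives $|h^{(4)}|\le C\ell/r^2$, which is at most $H$ if $C_1$ is large. Also $1/2\le h\le3/2$ for large $m$. The function $g(x)=h(\sqrt x)k_\theta(x)$ satisfies

$$|g-k_{\theta_J}|\le C\ell r^2\le Cm^{-1/2}\quad\text{on }[0,\tfrac14]. \tag{4.6}$$

*Step 2: the other frequencies.* Put $\mathcal X=(\frac14,\bar s^2]$ and $\nu(x)=(\operatorname{tr}R_iM(x))_i$. Then

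$$\int_0^{\bar s^2}|\nu|\le\sum_i\|R_i\|_1\le C\sqrt m. \tag{4.7}$$

The set $\{\int_{\mathcal X}\eta\nu:|\eta|\le1\}\subset\mathbb R^K$ is compact. Choose in it a basis $z_j=\int_{\mathcal X}\eta_j\nu$, $j\le d$, of its span with maximal absolute determinant. Almost everywhere on $\mathcal X$ we can write $\nu=\sum_j\nu_jz_j$. Cramer's rule, applied with $\eta=\operatorname{sign}\nu_j$, gives $\int_{\mathcal X}|\nu_j|\le1$.

Let $\xi_1,\dots,\xi_d$ be uniform on $[-1,1]$, independent of each other and of $\theta$. Define

$$g=k_\theta+\frac{c_0}K\sum_j\xi_j\eta_j\quad\text{on }\mathcal X .$$

The corresponding $h$ lies in $[1/2,3/2]$ on $[-\bar s,\bar s]$. So $f$ belongs to $\mathcal F$ and satisfies (4.1). Furthermore,

$$\int_{\mathcal X}g\nu=\sum_j\zeta_jz_j,\qquad\zeta_j=\int_{\mathcal X}k_\theta\nu_j+\frac{c_0}K\xi_j .$$

Averaging $k_\theta$ over $\theta$ gives $E|\zeta_j|\le C$. Since $\operatorname{Ent}\zeta_j\le\log(2eE|\zeta_j|)$,

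$$I(\theta;\zeta\mid J)\le\sum_j\operatorname{Ent}\zeta_j-d\log(2c_0/K)\le C. \tag{4.8}$$

*Step 3: prediction of $R(U)$.* Use (4.3). Since $g\le\frac32k_\theta$, we have $EUU^{\mathsf T}\le C\,\mathrm{Id}$. Given $(\theta,\xi)$, the mean of $R(U)$ is $\int(g/c_0-1)\nu$. By (4.6) and (4.7), it lies within $C$ of

$$a(J,\zeta)=\frac1{c_0}\Big(\sum_j\zeta_jz_j+\int_0^{1/4}k_{\theta_J}\nu\Big)-\int_0^{\bar s^2}\nu .$$

The conditional standard deviation of $U^{\mathsf T}R_iU$ is at most $\sqrt2\,\|R_i\Sigma[g/c_0-1]\|_2$. Split the integrand at $|x-\theta|=m^{-3}$. By (4.2), this standard deviation is at most

$$C\Big(\operatorname{tr}R_i^2\,\Sigma\big[k_\theta^2\mathbf 1_{|x-\theta|>m^{-3}}\big]\Big)^{1/2}+C\operatorname{tr}\Sigma\big[k_\theta\mathbf 1_{|x-\theta|\le m^{-3}}\big]. \tag{4.9}$$

For $|x-\theta|>m^{-3}$ we have $k_\theta(x)\le C|x-\theta|^{-2\alpha_-}$, because $\ell\log m$ is bounded. Also $\alpha(\theta)\le1/3$ for large $m$. Hence, uniformly in $x$,

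$$\int_\Theta k_\theta^2\mathbf 1_{|x-\theta|>m^{-3}}\,d\theta\le C\Lambda,\qquad\int_\Theta k_\theta\mathbf 1_{|x-\theta|\le m^{-3}}\,d\theta\le\frac Cm .$$

So (4.9) has mean at most $C\sqrt\Lambda$, and $E|R(U)-a(J,\zeta)|\le C\sqrt\Lambda$. Proposition 3.1 gives $I(\theta;Q\mid J,\zeta)\le C(1+\log\Lambda)$. Adding (4.8) proves (4.5). $\square$

The last lower bound is a routine Fisher information estimate.

**Lemma 4.2.** *For every $K$, $e_\alpha(K,m,\mathcal F_{\rm Lip})\ge cm^{-1/2}$.*

*Proof.* Take $h=h_0$, and put $\Sigma=\Sigma[k_\theta]$ and $l=-2\log|x-\theta|$. The derivative of $\Sigma$ in $\alpha$ is $\dot\Sigma=\Sigma[k_\theta l]$. Bessel's inequality with weight $k_\theta$ gives $\dot\Sigma\Sigma^{-1}\dot\Sigma\le\Sigma[k_\theta l^2]$. So the Fisher information in $Y$ satisfies

$$\mathcal I=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big]\le C\operatorname{tr}\Sigma[k_\theta l^2].$$

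Its average over $\theta\in\Theta$ is at most $Cm$ for each $\alpha$. The total variation distance between the laws at $\alpha_-$ and $\alpha_-+\delta$ is at most $\frac12\int_{\alpha_-}^{\alpha_-+\delta}\sqrt{\mathcal I}\,d\alpha$. For some $\theta$, this is at most $C\delta\sqrt m$.

Take $\delta=cm^{-1/2}$ so that the distance is below $1/3$. Then no estimator has error less than $\delta/2$ with probability at least $2/3$ at both points. $\square$

## 5. Upper bounds

All schemes in this section consist of filter variances. The first is the scheme of [1] with the Shannon father wavelet. We include its short analysis to obtain a uniform bound.

**Proposition 5.1.** *On $\mathcal F$, two filter variances estimate $(s_0,\alpha)$ with error $O_P(m^{-1/4})$.*

*Proof.* For $r\le1/2$, let $V(r)$ be the filter variance with $\widehat\psi=(2r)^{-1/2}\mathbf 1_{[-r,r]}$ and $b_k=k\pi/r$. By Parseval's identity, $\operatorname{Var}V(r)\le(mr)^{-1}\int_{-r}^rf^2\le C/m$. Put $y_1=s_0^{-4\alpha}$ and $y_2=\alpha s_0^{-4\alpha-2}$. Taylor's formula gives

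$$V(r)=y_1+\tfrac23y_2r^2+O(r^4)+O_P(m^{-1/2}). \tag{5.1}$$

For $r=m^{-1/8}$, the statistics $V(r)$ and $2(V(r)-V(r/2))/r^2$ estimate $y_1$ and $y_2$ with error $O_P(m^{-1/4})$.

The map $(s_0,\alpha)\mapsto(y_1,y_2)$ is injective. Indeed, when $y_2/y_1=\alpha/s_0^2$ is fixed, $\alpha\log s_0$ increases with $s_0$. The Jacobian of $(\log y_1,\log(y_2/y_1))$ with respect to $(\log s_0,\log\alpha)$ is $-4\alpha(1+2\log s_0)\ne0$. So the map is bi-Lipschitz on the parameter rectangle, and the minimum distance estimator has the stated error. $\square$

**Proposition 5.2.** *Let $\mathcal G=\mathcal F$ with $\alpha_->1/4$, or let $\mathcal G=\mathcal F_{\rm Lip}$. For every $\varepsilon>0$, a number of filter variances that does not depend on $m$ gives, on $\mathcal G$,*

$$\hat s-s_0=O_P\big(m^{-1/(2-4\alpha_-)+2\varepsilon}\big),\qquad\hat\alpha-\alpha=O_P(m^{-1/2}).$$

*Proof.* Constants may now depend on $\varepsilon$. Put $\beta_*=1-2\alpha_-$ and $t_*=m^{1/(2\beta_*)-2\varepsilon}$. We may assume that $\varepsilon$ is so small that $t_*\ge\sqrt m$.

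Let $f_{\mathcal D}=f\mathbf 1_{\mathcal D}$ and $X_{\mathcal D}(t)=\int_{\mathcal D}e^{it\lambda}\sqrt f\,dW$. For $T\ge1$ and $\gamma=T/m$, define

$$\widehat B_j(t)=\frac1m\sum_{k=(j-1)m+1}^{jm}X_{\mathcal D}(k\gamma+t)\,\overline{X_{\mathcal D}(k\gamma)},\qquad j=1,2 .$$

The real and imaginary parts of $X_{\mathcal D}$ are filter transforms of $X$. By polarization, each $\widehat B_j(t)$ is a linear combination of eight filter variances.

*Step 1: variance bounds.* Let $F(u)=|m^{-1}\sum_{k=1}^me^{ik\gamma u}|^2$, and put

$$\mathcal E(g_1,g_2)=\iint g_1(\lambda)g_2(\lambda')F(\lambda-\lambda')\,d\lambda\,d\lambda'.$$

This form is non-negative definite. Its seminorm $\|\cdot\|_{\mathcal E}$ is monotone on non-negative functions. The process $X_{\mathcal D}$ is circular Gaussian, so Wick's formula gives, for $z\in\mathbb C$,

$$\operatorname{Var}\big(\widehat B_j(t)-z\widehat B_j(0)\big)=\mathcal E\big(|e^{it\lambda}-z|^2f_{\mathcal D},\,f_{\mathcal D}\big). \tag{5.2}$$

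We have $F\le1$, and $F$ has integral $2\pi/T$ over its period $2\pi/\gamma$. Therefore

$$\|\mathbf 1_{|\lambda-s_0|\le r}\|_{\mathcal E}\le Cr\big(\min\{1,(rT)^{-1/2}\}+m^{-1/2}\big). \tag{5.3}$$

Also $f_{\mathcal D}\le C\sum_rr^{\beta-1}\mathbf 1_{|\lambda-s_0|\le r}$, where $r$ runs over $s_+,s_+/2,s_+/4,\dots$. Hence

$$\|f_{\mathcal D}\|_{\mathcal E}\le C\sum_rr^\beta\min\{1,(rT)^{-1/2}\}+Cm^{-1/2}. \tag{5.4}$$

We next construct statistics $\rho(t)$ such that, for some $\delta>0$ and every deterministic $t\in(0,t_*]$,

$$\arg\rho(t)=ts_0+O_P(m^{-\delta})\pmod{2\pi}, \tag{5.5}$$

with constants that do not depend on $t$.

*Step 2: the class $\mathcal F$ with $\alpha_->1/4$.* Here $\beta\le\beta_*<1/2$. Take $T=t_*m^\varepsilon$, so that $T^\beta m^{-1/2}\le m^{-\varepsilon\beta_*}$. By (5.4), $\|f_{\mathcal D}\|_{\mathcal E}\le CT^{-\beta}$.

The function $g_t=|e^{it\lambda}-e^{its_0}|^2f_{\mathcal D}$ has the same dyadic majorant with an extra factor $\min\{1,tr\}$. By (5.3),

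$$\|g_t\|_{\mathcal E}\le C\big(t^{1/2-\beta}T^{-1/2}+m^{-1/2}\big)\le CT^{-\beta}m^{-2\delta},\qquad2\delta=\varepsilon\min\{\beta_*,\tfrac12-\beta_*\}.$$

Put $\Delta(t)=\widehat B_1(t)-\widehat B_2(t)$. By stationarity it has mean zero, whatever $h$ is. So (5.2) and the Cauchy–Schwarz inequality give

$$E\big|\Delta(t)-e^{its_0}\Delta(0)\big|^2\le CT^{-2\beta}m^{-2\delta}.$$

On the other hand,

$$E\Delta(0)^2=\iint f_{\mathcal D}(\lambda)f_{\mathcal D}(\lambda')F(\lambda-\lambda')\,\big|1-e^{iT(\lambda-\lambda')}\big|^2d\lambda\,d\lambda'.$$

Restrict the integral to $T(\lambda-s_0)\in[2,3]$ and $T(\lambda'-s_0)\in[0,1]$. There both densities are at least $cT^{2\alpha}$, and the other factors are bounded below. Thus $E\Delta(0)^2\ge cT^{-2\beta}$. By Lemma 2.1, $1/\Delta(0)=O_P(T^\beta)$. Hence $\rho(t)=\Delta(t)/\Delta(0)$ satisfies (5.5).

*Step 3: the class $\mathcal F_{\rm Lip}$.* Choose $T$ so large that the right-hand side of (5.4) is $O(m^{-1/2})$.

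Put $a_0=h(s_0)(2s_0)^{-2\alpha}$. The function $f_{\mathcal D}-a_0|\lambda-s_0|^{\beta-1}$ has uniformly bounded variation on $\mathbb R$. Indeed, its derivative on $\mathcal D$ is $O(|\lambda-s_0|^{\beta-1})$, and it is bounded and monotone on each side of $\mathcal D$. Its Fourier transform is therefore $O(1/t)$. With (5.2), this gives

$$\widehat B_1(t)=2a_0\Gamma(\beta)\cos(\pi\beta/2)\,t^{-\beta}e^{its_0}+O(1/t)+O_P(m^{-1/2}),$$

where $\Gamma$ is Euler's function. For $t\in[t_*,2t_*]$, the relative error is $O_P(t_*^{-2\alpha_-}+m^{-2\varepsilon\beta_*})$. Hence $\rho(t)=\widehat B_1(t_*+t)/\widehat B_1(t_*)$ satisfies (5.5).

*Step 4: unwrapping.* Choose lags $1/s_+=t_0<\dots<t_q=t_*$ with $t_j/t_{j-1}\le m^{\delta/2}$ and with $q$ independent of $m$. Put $\hat s^{(0)}=\arg\rho(t_0)/t_0$. Let $\hat s^{(j)}$ be the solution of $t_js\equiv\arg\rho(t_j)\pmod{2\pi}$ that is nearest to $\hat s^{(j-1)}$.

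Suppose that all $q+1$ errors in (5.5) are at most $Cm^{-\delta}$. If $|\hat s^{(j-1)}-s_0|\le Cm^{-\delta}/t_{j-1}$, then $t_j|\hat s^{(j-1)}-s_0|=o(1)$, so the correct solution is selected. By induction, $\hat s=\hat s^{(q)}$ has error at most $Cm^{-\delta}/t_*$.

Finally, put $\hat\alpha=-\log V(m^{-1/4})/(4\log\hat s)$. By (5.1) and $t_*\ge\sqrt m$, its error is $O_P(m^{-1/2})$. $\square$

In the last construction, the vector of moments follows a space-filling curve as the pole moves.

**Proposition 5.3.** *On $\mathcal F_\alpha$, there are $K$ filter variances that estimate $s_0$, with probability at least $3/4$, within*

$$Cm^{-K/2}\ \text{ if }K\beta<1,\qquad Cm^{-K/2}(\log m)^K\ \text{ if }K\beta=1,\qquad Cm^{-1/(2\beta)}\ \text{ if }K\beta>1 .$$

*Proof. Step 1: the curve.* Let $N=2^{qK}$ with $q\ge1$. Hilbert's ordering [3] lists the $N$ points of $2^{-q}\{0,\dots,2^q-1\}^K$ so that successive points are neighbours and each dyadic subcube is visited in one run. Let $\mu:\Theta\to\mathbb R^K$ traverse the resulting polygon at constant speed. These two properties give

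$$|\mu(\theta)-\mu(\theta')|\le C\min\{|\theta-\theta'|^{1/K},\ N^{1-1/K}|\theta-\theta'|\}. \tag{5.6}$$

Grid edges with no common vertex are at least $2^{-q}$ apart. Hence

$$|\mu(\theta)-\mu(\theta')|<N^{-1/K}\quad\Longrightarrow\quad|\theta-\theta'|\le C/N. \tag{5.7}$$

Extend $\mu$ by constants and multiply by a fixed smooth cutoff equal to $1$ on $\Theta$. This preserves (5.6).

*Step 2: the filters.* Fix a coordinate $\mu_i$. By Fourier transformation, there is a constant $c_\beta$ such that

$$g_0(x)=c_\beta\int_{\mathbb R}\frac{\mu_i(x)-\mu_i(x+y)}{|y|^{1+\beta}}\,dy\quad\text{satisfies}\quad\int_{\mathbb R}g_0(x)|x-\theta|^{\beta-1}dx=\mu_i(\theta).$$

By (5.6), $|g_0(x)|\le CM_N(1+|x|)^{-1-\beta}$, where $M_N$ equals $1$, $\log N$ and $N^{\beta-1/K}$ in the three respective cases.

We need a non-negative weight supported in $[1,\bar s^2]$. Identify this interval affinely with $[-1,1]$. Riesz's balayage and equilibrium formulas [11] state that, for $|\theta|<1<|y|$,

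$$|y-\theta|^{\beta-1}=\frac{\sin(\pi\beta/2)}\pi\int_{-1}^1\Big(\frac{y^2-1}{1-x^2}\Big)^{\beta/2}\frac{|x-\theta|^{\beta-1}}{|x-y|}\,dx,$$

$$\int_{-1}^1\frac{|x-\theta|^{\beta-1}}{(1-x^2)^{\beta/2}}\,dx=\frac\pi{\sin(\pi\beta/2)}.$$

The first formula moves the exterior part of $g_0$ into $(-1,1)$ without changing its potential there. The resulting weight is bounded in modulus by $CM_N(1-x^2)^{-\beta/2}$, because $(y^2-1)^{\beta/2}(|y|-1)^{-1}|y|^{-1-\beta}$ is integrable over $|y|>1$. Adding this bound makes the weight non-negative. By the second formula, the potential changes only by a constant.

In the original coordinates, we obtain $g_i\ge0$ and known constants $a_i$ with

$$\int_1^{\bar s^2}g_i(x)k_\theta(x)\,dx=\mu_i(\theta)+a_i\le CM_N,\qquad\theta\in\Theta. \tag{5.8}$$

The function $g_i$ is integrable, and it is bounded near $\Theta$. Truncating and mollifying $\sqrt{g_i}$, we can make it smooth and compactly supported in $(1,\bar s^2)$, at the cost of a uniform error of at most $m^{-1/2}$ in (5.8). Set $\widehat\psi_i(\lambda)=(|\lambda|g_i(\lambda^2))^{1/2}$. The mean of the corresponding filter variance $Q_i$ is the integral in (5.8).

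*Step 3: estimation.* The functions $|\widehat\psi_i|^2f$, $f\in\mathcal F_\alpha$, form a compact subset of $L_1$. So their Fourier transforms tend to zero uniformly. Taking $b_k=k\gamma$ with $\gamma$ large, we get $\operatorname{Var}Q_i\le CM_N^2/m$.

Let $\hat\theta$ minimize $|Q-a-\mu(\cdot)|$ over $\Theta$. With probability at least $3/4$, we have $|\mu(\hat\theta)-\mu(\theta)|\le C_2M_N/\sqrt m$. Choose the largest $q$ with $C_2M_NN^{1/K}<\sqrt m$. Then (5.7) gives the three stated bounds. $\square$

## 6. Estimation of $(s_0,\alpha)$

The bounds of the last two sections combine into the main results.

**Theorem 6.1.** *For the class $\mathcal F$ of Assumption 2.1, the following hold as $m\to\infty$.*

*(a) If $\alpha_-<1/4$, then for every fixed $K\ge2$*

$$e_s(K,m,\mathcal F)\asymp e_\alpha(K,m,\mathcal F)\asymp m^{-1/4}.$$

*Two Shannon filter variances attain this rate. If $\alpha_-=1/4$, both errors lie between $cm^{-1/4}(\log m)^{-C}$ and $Cm^{-1/4}$.*

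*(b) If $\alpha_->1/4$, then for every fixed $K$*

$$e_s(K,m,\mathcal F)\ge cm^{-1/(2-4\alpha_-)},\qquad e_\alpha(K,m,\mathcal F)\ge cm^{-1/2}.$$

*For every $\varepsilon>0$, a fixed number of filter variances simultaneously attains errors $O(m^{-1/(2-4\alpha_-)+\varepsilon})$ for $s_0$ and $O(m^{-1/2})$ for $\alpha$.*

*(c) With $\mathcal F_{\rm Lip}$ in place of $\mathcal F$, the conclusions of (b) hold for every $\alpha_-$.*

*Proof.* Part (a) follows from Propositions 4.2 and 5.1. Since $\mathcal F_{\alpha_-}\subset\mathcal F_{\rm Lip}\subset\mathcal F$, the lower bounds in (b) and (c) follow from Proposition 4.1 and Lemma 4.2. The upper bounds are given by Proposition 5.2. $\square$

**Theorem 6.2.** *Let $\alpha$ be known and $h=h_0$. For every fixed $K\ge1$ with $K(1-2\alpha)\ne1$,*

$$e_s(K,m,\mathcal F_\alpha)\asymp m^{-\min\{K/2,\ 1/(2-4\alpha)\}},$$

*and $K$ filter variances attain this rate. If $K(1-2\alpha)=1$, the same bounds hold with an extra factor $(\log m)^K$ in the upper bound.*

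*Proof.* Combine Propositions 4.1 and 5.3. $\square$

**Remark 6.1.** The densities used in the lower bound of Theorem 6.1(a) have $1/2\le h\le3/2$ on $[-\bar s,\bar s]$. So that bound does not rely on weakening or removing the pole.

**Remark 6.2.** In the setting of Theorem 6.2, two moment equations always beat the rate $m^{-1/2}$. If $\alpha<1/4$, however, no fixed number of them reaches the rate $1/m$ known for periodogram searches [6].

## 7. Directions for future research

The constants in Proposition 3.1 depend on $K$ in a way that we have not optimized. Sharp dependence on $K$ would give the trade-off between accuracy and a growing number of statistics.

Parts (b) and (c) of Theorem 6.1 identify the limit of the optimal exponent for $s_0$ as $K\to\infty$. Its value for each fixed $K$ remains open, as do the exact logarithmic factors in the boundary cases.

Finally, the filters in Propositions 5.2 and 5.3 depend on $m$ and vary from one statistic to another. The lower bounds apply to all filters, but we do not know whether the faster rates can be attained by dilations of a single standard wavelet.
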